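# One Binary Mixer Attains the Minimal Lowpass Bandwidth for Quasi-Analytically Decaying Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals in a shift-invariant space with $N$ generators and period $T$ cannot be stably recovered from a lowpass filter with cutoff below $N\pi/T$, even after multiplication by a $T$-periodic mixer. Eldar and Pohl asked for which generators some mixer makes recovery possible. We consider Riesz generators with $t\phi_n(t)\in L^2$, and denote their energy outside $[-r,r]$ by $E(r)$. Suppose that $\int_1^\infty r^{-2}\log E(r)\,dr=-\infty$, as happens under compact support or exponential decay. We show that one mixer with values $\pm1$ then gives stable recovery at the cutoff $N\pi/T$ itself, and that the fraction of successful sign patterns tends to one with their length. Under any tail bound whose logarithmic integral converges, the cutoff needed with one binary mixer is, in the worst case, exactly $(N+1)\pi/T$. We also study the best passive bank of $N$ complex mixers with cutoff $\pi/T$. For fixed $N$ and generators supported in an interval of length $DT$, with Riesz ratio $e^{o(D)}$, its worst-case noise gain is $(4/\pi+o(1))ND$ as $D\to\infty$.

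## I. Introduction

An acquisition device usually passes only a limited band of frequencies. What is lost outside this band can sometimes be restored from a model of the input. A standard model is a shift-invariant (SI) space, spanned by the shifts of $N$ generators by multiples of $T$.

For this model, Eldar and Pohl [1] proved that stable recovery requires the lowpass filter (LPF) to have cutoff at least $N\pi/T$. They also proved that this cutoff is enough if the spectra of the generators satisfy a rank condition. That condition fails for signals as simple as trains of wide rectangular pulses, so they proposed multiplying the input by a periodic mixer before filtering. They found suitable mixers in special cases, including a single generator whose support is short compared with $T$. They left the existence of a mixer open in general, even for $N=1$.

Our aim is to replace the rank condition by a condition on decay alone, and to do so with mixers that only switch the sign of the input. Section II describes the model, in which all mixers are $T$-periodic and the generators form a Riesz basis and satisfy $t\phi_n(t)\in L^2$. Section III states the main result. If the tail energy of the generators has a divergent logarithmic integral, then most long sign patterns give stable recovery from a single LPF with cutoff $N\pi/T$. Without this tail condition, a four-phase mixer works at the same cutoff, and a binary mixer works at $(N+1)\pi/T$. The result also covers several channels that share the bandwidth. The proof is in Section IV.

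We then ask whether the tail condition is needed. Section V shows that under any tail bound with a convergent logarithmic integral, and for any cutoff below $(N+1)\pi/T$, there are generators for which every real single-channel mixer fails. In Section VI we turn to noise. For compactly supported generators that are not exponentially ill-conditioned, we determine the asymptotic worst-case noise gain of the best passive bank of $N$ complex mixers. Section VII lists what remains open.

Periodic sign patterns are the mixers of the modulated wideband converter [2]. Mixing before an LPF has recently been applied to modulo sampling [3] and time encoding [4] of SI signals. The recovery guarantees there assume that the mixed generators satisfy a rank or nonvanishing condition. Generic linear combinations of generators are studied in [5], [6]. There, genericity preserves the rank at almost every frequency, and stability is a further condition. We need full rank at every frequency, with real mixers, and in a single channel all rows of the mixing matrix are shifts of one sequence.

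Several of our tools are borrowed. Proposition 2 is a dimension count of the kind used in embedding theory [7]. We use a uniqueness theorem of Beurling [8] and the classical product construction of Ingham [9]. Proposition 4 applies the polynomial method for plank problems, due to Ortega-Moreno [10], Zhao [11], and Glazyrin, Karasev and Polyanskii [12], to a resultant. The dimension count alone cannot treat real mixers at the minimal bandwidth. Proposition 3 supplies the missing step.

## II. Problem Formulation

### A. Notations

Time is measured in units of $T$, so that $T=1$ in the proofs. The Fourier transform is $\hat x(\xi)=\int x(t)e^{-j\xi t}dt$. We write $I=[-\pi,\pi]$, and identify $\mathcal H=L^2(0,1)$ with a space of $1$-periodic functions. The letter $C$ denotes constants that may change from line to line.

For generators $\phi_1,\dots,\phi_N\in L^2(\mathbb R)$, put

$$
z_n(t,\xi)=\sum_{i\in\mathbb Z}\phi_n(t+i)e^{-j\xi(t+i)}=\sum_{k\in\mathbb Z}\hat\phi_n(\xi+2\pi k)e^{j2\pi kt}.
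\tag{1}
$$

This is the Zak transform up to a phase factor, and

$$
z_n(t,\xi+2\pi)=e^{-j2\pi t}z_n(t,\xi).
\tag{2}
$$

Define $\mathbf Z(\xi):\mathbb C^N\to\mathcal H$ by $\mathbf Z(\xi)\mathbf a=\sum_n a_nz_n(\cdot,\xi)$. Except in Example 2, we assume that

$$
t\phi_n(t)\in L^2(\mathbb R)\quad\text{for all }n,\qquad
\alpha\mathbf I\preceq\mathbf Z^*(\xi)\mathbf Z(\xi)\preceq\beta\mathbf I
\tag{3}
$$

with $0<\alpha\le\beta<\infty$. The second condition says that the shifts of the generators form a Riesz basis of their closed span $\mathcal S(\phi)$. We call $\beta/\alpha$ the Riesz ratio.

The derivative $\partial_\xi z_n$ is the transform (1) of $-jt\phi_n(t)$. Hence $\xi\mapsto z_n(\cdot,\xi)$ is locally in the Sobolev space $H^1$, with values in $\mathcal H$. In particular it is continuous, and the bounds in (3) hold at every $\xi$.

The tail energy of the generators is

$$
E(r)=\sum_{n=1}^N\int_{|t|>r}|\phi_n(t)|^2dt .
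$$

We say that the generators *decay quasi-analytically* if

$$
\int_1^\infty\frac{\log E(r)}{r^2}\,dr=-\infty,
\tag{4}
$$

where $\log0=-\infty$.

### B. The Recovery Problem

A signal $x(t)=\sum_{n,k}a_n[k]\phi_n(t-k)$ in $\mathcal S(\phi)$ enters $M$ channels. Channel $m$ multiplies it by a mixer $p_m\in\mathcal H$ and applies an ideal LPF with cutoff $\pi/T_c$. Let $\hat{\mathbf a}(\xi)$ be the $2\pi$-periodic vector of Fourier transforms of the coefficient sequences. The output $y_m$ is given by

$$
\hat y_m(\xi)=\int_0^1p_m(t)\,[\mathbf Z(\xi)\hat{\mathbf a}(\xi)](t)\,dt,\qquad|\xi|\le\pi/T_c .
\tag{5}
$$

For unbounded mixers we take (5) as the definition. The case of main interest is $M=1$.

Recovery is *stable* if there is $G<\infty$ such that

$$
\|x\|^2\le G^2\sum_{m=1}^M\|y_m\|^2\qquad\text{for all }x\in\mathcal S(\phi).
$$

The least such $G$ is the *noise gain*. A mixer *with $K$ chips* is constant on each interval $[i/K,(i+1)/K)$. It is *binary* if its values are $\pm1$. We address two questions.

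- How small can the cutoff be if recovery is to be stable with binary mixers?
- At the minimal total bandwidth, how large can the noise gain of the best bank of mixers be?

## III. Recovery Conditions

Let $L=\lfloor T/T_c\rfloor$. For $\omega\in I$, the frequencies

$$
\xi_l=\omega+(2l-L-1)\pi,\qquad 1\le l\le L,
$$

lie in the passband and are congruent modulo $2\pi$. For $p=(p_1,\dots,p_M)$, let $\boldsymbol\Gamma_p(\omega)$ be the $ML\times N$ matrix with entries

$$
[\boldsymbol\Gamma_p(\omega)]_{(m,l),n}=\int_0^1p_m(t)z_n(t,\xi_l)\,dt .
$$

Put $\omega_c=(L+1)\pi-\pi/T_c$, which lies in $(0,\pi]$. The following is the rank test of [1], in the form that we need.

**Proposition 1.** *If $\boldsymbol\Gamma_p(\omega)$ has rank $N$ for every $\omega\in I$, then recovery is stable. If its rank is less than $N$ at some $\omega$ with $|\omega|<\omega_c$, then recovery is not stable. In particular, stability requires $ML\ge N$.*

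*Proof.* By Parseval's identity and (5),

$$
2\pi\|x\|^2=\int_I\|\mathbf Z(\xi_1)\hat{\mathbf a}(\xi_1)\|^2d\omega,\qquad
2\pi\sum_m\|y_m\|^2\ge\int_I\|\boldsymbol\Gamma_p(\omega)\hat{\mathbf a}(\xi_1)\|^2d\omega .
\tag{6}
$$

The first claim follows from (3) and the continuity of $\boldsymbol\Gamma_p$ on the compact interval $I$.

For $|\omega|<\omega_c$, the passband contains no frequency congruent to $\xi_1$ other than $\xi_1,\dots,\xi_L$. So the inequality in (6) is an equality when $\hat{\mathbf a}(\xi_1)$ is supported on these $\omega$. At a point of deficient rank, take a null vector of $\boldsymbol\Gamma_p$ and multiply it by the indicator of a shrinking neighborhood. With this choice of $\hat{\mathbf a}$, the ratio of output energy to input energy tends to zero. ∎

Our main result shows when the necessary condition $ML\ge N$ is also sufficient.

**Theorem 1.** *Let the generators satisfy (3). Give each mixer $K$ chips, and draw all chip values independently and uniformly from an alphabet $\mathcal A$. The probability that recovery is stable tends to $1$ as $K\to\infty$ in each of the following cases:*

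*(a) $\mathcal A=\{\pm1\}$, $ML=N$, and the generators satisfy (4);*

*(b) $\mathcal A=\{\pm1\}$ and $ML\ge N+1$;*

*(c) $\mathcal A=\{\pm1\pm j\}$ and $ML\ge N$.*

For $M=1$, part (a) gives one binary mixer at the cutoff $N\pi/T$. For $M=N$, it gives a binary bank with cutoff $\pi/T$ in each channel. The proof shows that $\boldsymbol\Gamma_p$ has rank $N$ throughout $I$, so the coefficients can be computed by applying its left inverse, as in [1]. The number of chips needed, and the resulting noise gain, depend on the generators.

**Example 1.** Condition (4) holds for all compactly supported generators, with no smoothness and no restriction on the length of the support. It also holds if $|\phi_n(t)|\le Ce^{-|t|/\log(2+|t|)}$. Thus part (a) applies to every Riesz system of rectangular pulses, B-splines or Gaussians, wherever their spectra vanish.

## IV. Preprocessing With Binary Mixers

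For a square complex matrix, singularity normally imposes two real equations, so a curve of matrices should avoid it. With real mixers, the two equations can collapse into one. We first make this count precise, and then show that under (4) the collapse occurs only on a null set of frequencies.

### A. Avoiding a Loss of Rank

**Proposition 2.** *Let $\mathbf X_0,\dots,\mathbf X_d:I\to\mathbb C^{R\times N}$ be absolutely continuous, where $R\ge N$. Let $J\subset I$ be compact. Let $k=2$, or let $k=1$ and suppose that $J$ has measure zero.*

*Assume that for every $\omega\in J$, every unit vector $\mathbf a\in\mathbb C^N$ and every $(R-N+1)\times R$ matrix $\mathbf Q$ with orthonormal rows, the real span of the vectors*

$$
\mathbf Q\mathbf X_i(\omega)\mathbf a,\qquad 1\le i\le d,
$$

*has dimension at least $k$. Then for almost every $g\in\mathbb R^d$, the matrix*

$$
\mathbf X(g,\omega)=\mathbf X_0(\omega)+\sum_{i=1}^dg_i\mathbf X_i(\omega)
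$$

*has rank $N$ at every $\omega\in J$.*

*Proof.* For $0\le\rho<N$, let $\Sigma_\rho\subset\mathbb R^d\times J$ be the set where the rank equals $\rho$. By taking a countable subcover, it suffices to show the following: each $(g^0,\omega_0)\in\Sigma_\rho$ has an open neighborhood whose intersection with $\Sigma_\rho$ projects to a null subset of $\mathbb R^d$. These projections are $\sigma$-compact, and hence measurable.

After constant unitary changes of basis, $\mathbf X(g^0,\omega_0)$ has an invertible upper left $\rho\times\rho$ block, and its other blocks are zero. Near this point, the Schur complement

$$
\mathbf S=\mathbf X^{22}-\mathbf X^{21}(\mathbf X^{11})^{-1}\mathbf X^{12}
$$

vanishes on $\Sigma_\rho$. If $\rho=0$, take $\mathbf S=\mathbf X$. At $(g^0,\omega_0)$ we have $\partial\mathbf S/\partial g_i=\mathbf X_i^{22}(\omega_0)$.

The matrix $\mathbf S$ has at least $R-N+1$ rows and at least one column. By hypothesis, its derivative in $g$ therefore has real rank at least $k$. So we can choose $k$ real-linear functionals of $\mathbf S$, forming a map $F$ into $\mathbb R^k$, and split the coordinates as $g=(u,v)$ with $u\in\mathbb R^k$, so that $\partial_uF$ is invertible at $(g^0,\omega_0)$.

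Put $\lambda(\omega)=\int_{-\pi}^{\omega}\sum_{i=0}^d\|\mathbf X_i'\|$. The derivative $\partial_uF$ is jointly continuous, and $\mathbf S$ is a smooth function of $\mathbf X$. Hence, in a small box around $(g^0,\omega_0)$,

$$
|u-u'|\le C|F(u,v,\omega)-F(u',v,\omega)|,\qquad
|F(u',v,\omega)-F(u',v,\omega')|\le C|\lambda(\omega)-\lambda(\omega')|.
$$

If $(u,v,\omega)$ and $(u',v,\omega')$ are points of $\Sigma_\rho$ in this box, it follows that $|u-u'|\le C|\lambda(\omega)-\lambda(\omega')|$.

For fixed $v$, the possible values of $u$ thus form a Lipschitz image of a subset of $\lambda(J)\subset\mathbb R$. When $k=2$, this image is null in $\mathbb R^2$. When $k=1$, it is null in $\mathbb R$, because $J$ is null and $\lambda$ is absolutely continuous. Fubini's theorem completes the proof. ∎

### B. Exceptional Frequencies

Call $\omega$ *exceptional* if the complex span of the functions $z_n(\cdot,\xi_l)$, $1\le n\le N$, $1\le l\le L$, contains a nonzero real-valued function.

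We use the following theorem of Beurling [8, Ch. VII.B]. Let $\mu$ be a finite complex measure on $\mathbb R$ such that

$$
\int_1^\infty r^{-2}\log|\mu|([r,\infty))\,dr=-\infty .
$$

If $\hat\mu$ vanishes on a set of positive measure, then $\mu=0$.

**Proposition 3.** *Under (3) and (4), the exceptional frequencies lie in a closed set of measure zero.*

*Proof.* Let $\omega$ range over the whole real line. Let $s$ be the largest dimension of the span in question, and suppose that it is attained at $\omega_0$. Among the functions $z_n(\cdot,\xi_l)$, choose $f_1,\dots,f_s$ that are independent at $\omega_0$. Let $\Delta(\omega)$ be the Gram determinant in $\mathcal H$ of

$$
f_1,\dots,f_s,\overline{f_1},\dots,\overline{f_s}.
$$

If $\Delta(\omega)\ne0$, then $f_1,\dots,f_s$ form a basis of the span, by the maximality of $s$. Moreover, the span meets its complex conjugate only in $0$, so $\omega$ is not exceptional. Since $\Delta$ is continuous, it remains to show that its zero set is null.

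We first show that $\Delta\not\equiv0$. By (2), replacing $\omega_0$ by $\omega_0+2\pi k$ leaves the two diagonal blocks of the Gram matrix unchanged. The other entries become

$$
\int_0^1f_i(t,\omega_0)f_{i'}(t,\omega_0)e^{-j4\pi kt}dt
$$

and their conjugates. These tend to zero as $k\to\infty$, by the Riemann–Lebesgue lemma. Hence $\Delta(\omega_0+2\pi k)$ has a positive limit.

Next we show that Beurling's theorem applies to $\Delta$. Consider the Fourier transforms of finite measures $\mu$ that satisfy, for some $C$ and all large $r$,

$$
|\mu|(\{|\tau|>r\})\le C\,E(r/C)^{1/6}.
\tag{7}
$$

This class is closed under linear combinations and complex conjugation. It is closed under products too, because $|\tau+\tau'|>r$ forces $|\tau|>r/2$ or $|\tau'|>r/2$.

Put $c_i^2=\sum_n\int_i^{i+1}|\phi_n|^2$. By (3), $\sum i^2c_i^2<\infty$, and so $\sum c_i<\infty$. For $r\ge1$, Hölder's inequality gives

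$$
\sum_{|i|>r}c_i\le\Big(\sum_i i^2c_i^2\Big)^{1/3}\Big(\sum_{|i|>r}c_i^2\Big)^{1/6}\Big(\sum_{i\ne0}|i|^{-4/3}\Big)^{1/2}\le C\,E(r-1)^{1/6}.
\tag{8}
$$

Each of $f_1,\dots,f_s$ has the form $\sum_i\psi(t+i)e^{-j\omega(t+i)}$, where $|\psi|=|\phi_n|$ for some $n$. Up to conjugation, an entry of the Gram matrix is therefore a sum over $(i,i')\in\mathbb Z^2$ of terms

$$
\int_0^1\psi(t+i)\overline{\tilde\psi(t+i')}\,e^{-j\omega(i-i')}dt
\quad\text{or}\quad
\int_0^1\psi(t+i)\tilde\psi(t+i')\,e^{-j\omega(2t+i+i')}dt .
$$

Such a term is the Fourier transform of a measure of total variation at most $c_ic_{i'}$, supported in $|\tau|\le|i|+|i'|+2$. By (8), every entry belongs to the class (7), and hence so does $\Delta$.

By (4) and Beurling's theorem, the nonzero function $\Delta$ vanishes only on a null set. ∎

### C. Proof of Theorem 1

Let $\mathcal P$ be the real Hilbert space of $M$-tuples of functions in $\mathcal H$. The functions are real-valued in cases (a) and (b), and complex-valued in case (c). Put $R=ML$.

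*Step 1: the available perturbations.* Fix $\omega$ and nonzero vectors $\mathbf a\in\mathbb C^N$ and $\mathbf c\in\mathbb C^R$. By (2),

$$
\mathbf c^T\boldsymbol\Gamma_p(\omega)\mathbf a=\sum_m\int_0^1p_mf_m\,dt,\qquad
f_m=\sum_lc_{m,l}\mathbf Z(\xi_l)\mathbf a=\Big(\sum_lc_{m,l}e^{-j2\pi(l-1)t}\Big)\mathbf Z(\xi_1)\mathbf a .
\tag{9}
$$

By (3), $\mathbf Z(\xi_1)\mathbf a\ne0$. A nonzero trigonometric polynomial has finitely many zeros in a period, so some $f_m$ is nonzero. Thus (9) is nonzero for some real $p$.

For $\mathbf Q$ as in Proposition 2, consider the real subspace

$$
U=\{\mathbf Q\boldsymbol\Gamma_p(\omega)\mathbf a:p\in\mathcal P\}\subset\mathbb C^{R-N+1}.
$$

We have just shown that no nonzero complex-linear functional annihilates $U$. Its complex span is therefore the whole space. This gives $\dim_{\mathbb R}U\ge2$ in case (b). The same bound holds in case (c), where $U$ is a complex subspace.

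In case (a), $\mathbf Q$ is a single row $\mathbf c^T$, and $\dim_{\mathbb R}U\ge1$. If equality holds, we may multiply $\mathbf c$ by a phase so that (9) is real for every real $p$. Then every $f_m$ is real-valued, and $\omega$ is exceptional. By Proposition 3, $\dim_{\mathbb R}U=2$ for all $\omega$ outside a fixed compact null set $J_0\subset I$.

*Step 2: Gaussian mixers.* The map $p\mapsto\boldsymbol\Gamma_p$ is Hilbert–Schmidt from $\mathcal P$ to $H^1(I;\mathbb C^{R\times N})$, because its kernel and the $\omega$-derivative of its kernel are square integrable. Take an orthonormal basis $(q_i)$ of $\mathcal P$ and independent standard real Gaussian variables $g_i$. The series

$$
\mathbf Y=\sum_{i\ge1}g_i\boldsymbol\Gamma_{q_i}
$$

converges almost surely in $H^1$. We claim that, almost surely, $\mathbf Y$ has rank $N$ throughout $I$.

In cases (b) and (c), take $J=I$ and $k=2$. In case (a), take either $J=J_0$ and $k=1$, or any compact $J\subset I\setminus J_0$ and $k=2$.

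By Step 1, for each triple $(\omega,\mathbf a,\mathbf Q)$ in Proposition 2, finitely many of the vectors $\mathbf Q\boldsymbol\Gamma_{q_i}(\omega)\mathbf a$ span a real space of dimension at least $k$. This is an open condition, and the triples form a compact set. Hence the first $d$ vectors suffice for all triples, for some $d$.

Condition on $(g_i)_{i>d}$ and apply Proposition 2, with $\mathbf X_i=\boldsymbol\Gamma_{q_i}$ and $\mathbf X_0=\sum_{i>d}g_i\boldsymbol\Gamma_{q_i}$. It follows that $\mathbf Y$ almost surely has rank $N$ on $J$. Countably many such sets $J$ cover $I$, which proves the claim.

*Step 3: finitely many chips.* The random mixers of the theorem satisfy $\sqrt K\,p=\sum_i\epsilon_iu_i$. Here the $\epsilon_i$ are independent signs, and the $u_i$ are orthonormal in $\mathcal P$. Each $u_i$ is the normalized indicator of one chip in one channel, possibly multiplied by $j$ in case (c).

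The expectation of $\|\sqrt K\,\boldsymbol\Gamma_p\|_{H^1}^2$ is at most the squared Hilbert–Schmidt norm from Step 2. Bounded subsets of $H^1(I)$ are precompact in $C(I)$. So the laws of $\sqrt K\,\boldsymbol\Gamma_p$ are tight in $C(I;\mathbb C^{R\times N})$.

Any real-linear functional of finitely many values of $\sqrt K\,\boldsymbol\Gamma_p$ equals $\sum_i\epsilon_i\langle u_i,f\rangle$, for some $f\in\mathcal P$ that does not depend on $K$. As $K\to\infty$,

$$
\sum_i\langle u_i,f\rangle^2\to\|f\|^2,\qquad\max_i|\langle u_i,f\rangle|\to0 .
$$

By Lindeberg's central limit theorem, the finite-dimensional distributions converge to those of $\mathbf Y$. Thus $\sqrt K\,\boldsymbol\Gamma_p$ converges in law to $\mathbf Y$ in $C(I;\mathbb C^{R\times N})$.

The functions that have rank $N$ throughout $I$ form an open set, which contains $\mathbf Y$ almost surely. By the portmanteau theorem, the probability that $\boldsymbol\Gamma_p$ lies in this set tends to $1$. Proposition 1 completes the proof. ∎

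## V. Limits of Real Mixers

Condition (4) cannot be replaced by a weaker bound on the tail energy, even if the mixers may take arbitrary real values.

**Theorem 2.** *Fix $M$ and a cutoff such that $ML=N$. Let $h:[0,\infty)\to(0,1]$ be nonincreasing, with*

$$
\int_1^\infty r^{-2}\log h(r)\,dr>-\infty .
\tag{10}
$$

*Then there are $N$ real, even, bandlimited Schwartz generators that satisfy (3) and $E\le h$, and for which no real mixers $p_1,\dots,p_M\in\mathcal H$ give stable recovery.*

Take $M=1$ and any nonincreasing $h:[0,\infty)\to(0,1]$. Consider the least cutoff at which every system of $N$ generators satisfying (3) and $E\le h$ has a binary mixer that gives stable recovery. By Proposition 1 and Theorems 1 and 2, this cutoff equals

$$
\begin{cases}
N\pi/T,&\text{if }\int_1^\infty r^{-2}\log h(r)\,dr=-\infty,\\[2pt]
(N+1)\pi/T,&\text{otherwise.}
\end{cases}
$$

*Proof of Theorem 2.* We construct continuous spectra that force a determinant to change sign, and then smooth them.

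Let $\Lambda=\mathbb Z+(L+1)/2$, which is symmetric about $0$. Choose real, even, finitely supported, orthonormal sequences $s_0,\dots,s_N$ on $\Lambda$. Fix $0<\eta<\min\{1,\omega_c\}$. Choose a real, even, continuous function $\theta$ that equals $0$ near $0$ and $\pi$ near $\eta$. Put

$$
v_1(\omega)=s_1\cos\theta(\omega)+s_0\sin\theta(\omega),\qquad v_n(\omega)=s_n\quad(2\le n\le N).
$$

For $\omega\in I$ and $\lambda\in\Lambda$, define

$$
u_n(\omega+2\pi\lambda)=\min\{1,\pi-|\omega|\}\,v_n(\omega)[\lambda]+b_n(\omega+2\pi\lambda).
$$

Here $b_n$ consists of two triangles of height $1$ and half-width $1$, centered at $\pm(\pi+2\pi\lambda_n)$. The points $\lambda_n\in\Lambda$ are distinct, and so large that the triangles miss the supports of all the first terms.

Each $u_n$ is real, even, continuous and compactly supported. The Gram matrix $\big[\sum_ku_n(\xi+2\pi k)u_{n'}(\xi+2\pi k)\big]$ is diagonal, with continuous, periodic, strictly positive diagonal entries. For $|\omega|\le2$ we have $u_n(\omega+2\pi\lambda)=v_n(\omega)[\lambda]$.

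Now let $W(r)=\sqrt r-\log h(r)$ and $r_k=\inf\{r\ge1:W(r)\ge k\}$ for $k\ge1$. By (10),

$$
\sum_k\frac1{r_k}=\int_1^\infty\frac{\#\{k:r_k\le r\}}{r^2}\,dr\le\int_1^\infty\frac{W(r)}{r^2}\,dr<\infty .
$$

As in [9], form the product

$$
g(t)=\prod_{k>k_0}\frac{\sin(et/r_k)}{et/r_k}.
$$

It is the characteristic function of an even probability measure $\nu$ supported in $[-\delta,\delta]$, where $\delta=e\sum_{k>k_0}r_k^{-1}$. For $|t|\ge1$, each factor with $k\le W(|t|)$ has modulus at most $1/e$. Hence $|g(t)|\le Ce^{-W(|t|)}$.

Define $\hat\phi_n=u_n*\nu$. These generators are real, even and bandlimited, and $|\phi_n(t)|\le Ch(|t|)e^{-\sqrt{|t|}}$. They are therefore Schwartz functions. Multiplying them by a small constant, which does not affect stability, will give $E\le h$.

As $k_0\to\infty$, we have $\delta\to0$, and $\hat\phi_n\to u_n$ uniformly with supports in a fixed compact set. So (3) holds for large $k_0$. We also take $k_0$ so large that $\delta<1$ and $\theta$ is constant within distance $\delta$ of each of the points $0$ and $\eta$.

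For $0\le\omega\le\eta$, the sequence $\lambda\mapsto\hat\phi_n(\omega+2\pi\lambda)$ is real and even. By (1),

$$
z_n(t,\omega-2\pi\lambda)=\overline{z_n(t,\omega+2\pi\lambda)},\qquad\lambda\in\Lambda .
$$

For real mixers, rows $(m,l)$ and $(m,L+1-l)$ of the square matrix $\boldsymbol\Gamma_p(\omega)$ are thus complex conjugates. Conjugating the matrix amounts to a fixed permutation of its rows. So $\det\boldsymbol\Gamma_p$ is either real on all of $[0,\eta]$ or purely imaginary on all of it.

The matrices $\boldsymbol\Gamma_p(0)$ and $\boldsymbol\Gamma_p(\eta)$ differ only in the sign of the first column. Their determinants are opposite, so the determinant vanishes somewhere in $[0,\eta]$. By Proposition 1, recovery is not stable. ∎

For $N=1$ and complex mixers, Theorem 1(c) gives a positive answer to [1, Problem 1] for every Riesz generator with $t\phi(t)\in L^2$. Some assumption beyond the Riesz property is needed.

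**Example 2.** Let $(u,v)$ be a continuous map from $I$ onto the unit sphere of $\mathbb C^2$ that starts at $(0,1)$ and ends at $(1,0)$. Put $\hat\phi(\omega)=u(\omega)$ and $\hat\phi(\omega+2\pi)=v(\omega)$ for $\omega\in I$, and let $\hat\phi$ vanish elsewhere. Then $\hat\phi$ is continuous and the shifts of $\phi$ are orthonormal. Any mixer produces a function of the form $b_0u+b_1v$ on $I$, and every such function has a zero. So no single mixer gives stable recovery at the cutoff $\pi/T$.

## VI. Noise Gain of a Bank of Mixers

In this section $M=N$, $T_c=T$, and the mixers may be complex. Define $\mathbf B:\mathcal H\to\mathbb C^N$ by $(\mathbf Bf)_m=\int_0^1p_mf\,dt$. We call the bank *passive* if $\|\mathbf B\|\le1$, which means that it never increases the energy of its input. Orthonormal mixers form a passive bank.

Since (6) is now an equality, the noise gain satisfies

$$
\frac1G=\min_{\omega\in I}\ \min_{\mathbf a\ne0}\frac{\|\mathbf B\mathbf Z(\omega)\mathbf a\|}{\|\mathbf Z(\omega)\mathbf a\|}.
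\tag{11}
$$

Let $G_*(\phi)$ be the infimum of $G$ over all passive banks.

**Theorem 3.** *For every $N$ and $\epsilon>0$ there is a constant $C_0$ with the following properties.*

*(a) If the generators satisfy (3), vanish outside a common interval of length $DT$, and $D\ge C_0\log(2\beta/\alpha)$, then*

$$
G_*(\phi)\le(1+\epsilon)\frac4\pi ND .
$$

*(b) For every $D\ge C_0$ there are complex generators that satisfy (3) with $\beta/\alpha\le D^{C_0}$, vanish outside a common interval of length $DT$, and have*

$$
G_*(\phi)\ge(1-\epsilon)\frac4\pi ND .
$$

For large $D$, the generators in (b) satisfy the hypothesis of (a). Hence both the factor $N$ and the constant $4/\pi$ are best possible. The upper bound rests on a statement about matrix polynomials.

**Proposition 4.** *Let $\mathbf A(\zeta)=\sum_{i=0}^d\mathbf A_i\zeta^i$, where $d\ge1$ and $\mathbf A_i:\mathbb C^N\to\mathcal H$. There is $\mathbf B:\mathcal H\to\mathbb C^N$ with $\mathbf B\mathbf B^*=\mathbf I$ such that*

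$$
\|\mathbf B\mathbf A(\zeta)\mathbf a\|\ge\sin\Big(\frac{\pi}{4Nd}\Big)\|\mathbf A(\zeta)\mathbf a\|\qquad\text{for all }|\zeta|=1,\ \mathbf a\in\mathbb C^N .
$$

*Proof.* Work in a subspace of dimension $N(d+1)$ that contains the ranges of all $\mathbf A_i$. On this subspace the maps with $\mathbf B\mathbf B^*=\mathbf I$ form a compact set. By perturbing and passing to a limit, we may therefore assume that $[\mathbf A_0\ \cdots\ \mathbf A_d]$ is invertible.

Put $n=Nd$. Let $\mathcal R(\mathbf B)$ be the Sylvester resultant of

$$
f(\zeta)=\det\mathbf B\mathbf A(\zeta)=\sum_{i=0}^nf_i\zeta^i
\quad\text{and}\quad
f^\#(\zeta)=\sum_{i=0}^n\overline{f_i}\,\zeta^{n-i},
$$

both regarded as having degree $n$. It is a polynomial of total degree $2n$ in the $f_i$ and $\overline{f_i}$. It vanishes whenever $f$ has a zero on the unit circle, since that is also a zero of $f^\#$.

If the kernel of $\mathbf B$ is the sum of the ranges of $\mathbf A_1,\dots,\mathbf A_d$, then $f$ is a nonzero constant and $|\mathcal R(\mathbf B)|=|f_0|^{2n}>0$. So the maximum of $|\mathcal R|$ subject to $\mathbf B\mathbf B^*=\mathbf I$ is positive. Let $\mathbf B$ attain it.

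Let $|\zeta|=1$, and let $v$ be a unit vector in the range of $\mathbf A(\zeta)$. Write $\|\mathbf Bv\|=\sin\vartheta$ with $0\le\vartheta\le\pi/2$. Since $\mathcal R(\mathbf B)\ne0$, we have $\vartheta>0$, and we may assume that $\vartheta<\pi/2$. Then

$$
v=w\sin\vartheta+w'\cos\vartheta
$$

for unit vectors $w\in(\ker\mathbf B)^\perp$ and $w'\in\ker\mathbf B$.

Multiplying $\mathbf B$ on the left by a unitary matrix does not change $|\mathcal R|$, so we may assume that its first row is $w^*$. Replace this row by $(w\cos s-w'\sin s)^*$ and call the result $\mathbf B_s$. Then $\mathbf B_s\mathbf B_s^*=\mathbf I$ and $\mathbf B_\vartheta v=0$.

The coefficients of $\det\mathbf B_s\mathbf A$ are linear in $\cos s$ and $\sin s$. Hence $\operatorname{Re}[\mathcal R(\mathbf B_s)/\mathcal R(\mathbf B)]$ is a real trigonometric polynomial in $s$ of degree at most $2n$. It attains its maximum modulus $1$ at $s=0$, and it vanishes at $s=\vartheta$.

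By the lemma of M. Riesz (see [12, Lemma 2.1] for a proof), the zeros of a nonzero real trigonometric polynomial of degree at most $k$ lie at distance at least $\pi/(2k)$ from its points of maximum modulus. Thus $\vartheta\ge\pi/(4n)$. ∎

*Proof of Theorem 3(a).* The function $\mathbf Z$ is not periodic, so we first approximate it on $I$ by a trigonometric polynomial with a slightly longer period.

Fix a small $\delta>0$. Put $P=2\pi+2\delta$ and $r=\lfloor\delta^2D/4\rfloor$, which is at least $1$ if $C_0$ is large. Let $\kappa$ be the probability density proportional to

$$
\Big(\frac{\sin(2\xi/\delta)}{2\xi/\delta}\Big)^{2r}.
$$

Its inverse Fourier transform is supported in $[-\delta D,\delta D]$. The displayed function has integral at most $2\delta\,4^{-r}$ over $|\xi|>\delta$, and at least $\delta\,2^{-r}$ over $|\xi|\le\delta/2$. Therefore $\int_{|\xi|>\delta}\kappa\le2^{1-r}$.

Let $\chi=\kappa*\mathbf 1_{[-P/2,P/2]}$ and

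$$
\tilde{\mathbf Z}(\xi)=\sum_{i\in\mathbb Z}\chi(\xi+iP)\mathbf Z(\xi+iP).
$$

The weights are nonnegative and sum to one, and $\chi\ge1-2^{1-r}$ on $I$. By (3), for $\omega\in I$,

$$
\|\tilde{\mathbf Z}(\omega)\mathbf a-\mathbf Z(\omega)\mathbf a\|\le\gamma\,\|\mathbf Z(\omega)\mathbf a\|,\qquad\gamma=2^{2-r}\sqrt{\beta/\alpha}.
$$

For $q\in\mathcal H$, the function $\xi\mapsto\int_0^1q\,\mathbf Z(\xi)\mathbf a\,dt$ is the Fourier transform of $q\sum_na_n\phi_n$. After multiplication by $\chi$, it is integrable and its inverse transform is supported in a fixed interval of length $(1+2\delta)D$. The $k$th Fourier coefficient of the $P$-periodic function $\tilde{\mathbf Z}$ therefore vanishes unless $2\pi k/P$ lies in an interval of that length.

So, up to a unimodular scalar factor, $\tilde{\mathbf Z}$ is a polynomial in $e^{-j2\pi\xi/P}$ of degree at most $d=\lfloor(1+2\delta)(1+\delta)D\rfloor$. Proposition 4 and (11) now give orthonormal mixers with

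$$
\frac1G\ge\sin\frac{\pi}{4Nd}-2\gamma .
$$

Choose $\delta$ small in terms of $\epsilon$, and then $C_0$ large. The hypothesis on $D$ gives $\gamma\le8\cdot2^{-\delta^2D/8}$, which is negligible compared with $1/(ND)$. This proves (a). ∎

*Proof of Theorem 3(b).* Fix a small $\delta>0$, and choose $b<\pi$ with $(1+\delta/2)b>\pi$. Extend the function $\pi/4+(1+\delta/2)\omega/4$ from $[-b,b]$ to a smooth, real, $2\pi$-periodic function $\tilde\theta$. Approximating $e^{j\tilde\theta}$ in $C^1$, we obtain a trigonometric polynomial $\rho(\omega)e^{j\theta(\omega)}$, of some degree $k_0$, such that

$$
\tfrac12\le\rho\le2,\qquad\theta(-b)<0,\qquad\theta(b)>\tfrac\pi2,\qquad|\theta'|\le\tfrac{1+\delta}4\ \text{ on }[-b,b].
$$

Put $m=\lfloor D\rfloor-2k_0-1$ and $\eta=m^{-2}$. Let $d_0=\rho\cos\theta$, $d_N=\rho\sin\theta$, and $d_n=\eta$ for $0<n<N$. Choose orthonormal functions $e_0,\dots,e_N\in\mathcal H$ supported in $[0,\eta]$, and set

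$$
g_n(\omega)=d_n(\omega)e^{-jm\omega}e_{n-1}-d_{n-1}(\omega)e_n=\sum_{i=-k_0}^{m+k_0}g_{n,i}\,e^{-ji\omega},\qquad1\le n\le N .
$$

Define $\phi_n(t+i)=g_{n,i}(t)$ for $0\le t<1$, and let $\phi_n$ vanish elsewhere. These generators are supported in an interval of length at most $D$, and $z_n(\cdot,\omega)=e^{-j\omega t}g_n(\omega)$ on $[0,1)$.

Consider the $(N+1)\times N$ matrix of the vectors $g_n(\omega)$ in the basis $e_0,\dots,e_N$. Deleting row $k$ leaves a minor of modulus $\eta^{N-1}|d_k|$. By the Cauchy–Binet formula,

$$
\det\mathbf Z^*\mathbf Z=\eta^{2N-2}\sum_{k=0}^Nd_k^2\ge\tfrac14\eta^{2N-2}.
$$

The entries of $\mathbf Z^*\mathbf Z$ are bounded independently of $m$. So (3) holds with $\beta/\alpha\le Cm^{4N-4}$.

The vectors $g_n(\omega)$ are independent, and they lie in the hyperplane

$$
V(\omega)=\Big\{\sum_{n=0}^Nx_ne_n:\ \sum_{n=0}^Nd_n(\omega)e^{-jnm\omega}x_n=0\Big\},
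$$

so they span it.

Let $\mathbf B$ be any passive bank. Since it has only $N$ outputs, it annihilates some unit vector $x=\sum_{n=0}^Nx_ne_n$. We have

$$
\operatorname{dist}(x,V(\omega))\le\big|x_0\cos\theta(\omega)+x_Ne^{-jNm\omega}\sin\theta(\omega)\big|+2N\eta .
\tag{12}
$$

Write $(|x_0|,|x_N|)=s(\sin\theta_0,\cos\theta_0)$ with $0\le s\le1$ and $0\le\theta_0\le\pi/2$. There is $\omega_0$ with $\theta(\omega_0)=\theta_0$, lying in a compact subset of $(-b,b)$ that does not depend on $x$ or $m$.

Choose $\omega$ within distance $\pi/(Nm)$ of $\omega_0$ so that $x_0$ and $x_Ne^{-jNm\omega}$ have opposite phases. If either is zero, take $\omega=\omega_0$. For large $m$ we have $\omega\in[-b,b]$, and the first term on the right of (12) equals

$$
s\,|\sin(\theta_0-\theta(\omega))|\le\frac{(1+\delta)\pi}{4Nm}.
$$

Let $v$ be the orthogonal projection of $x$ onto $V(\omega)$. Then $\|\mathbf Bv\|\le\operatorname{dist}(x,V(\omega))$ and $\|v\|=1-O(m^{-2})$. The function $e^{-j\omega t}v$ lies in the range of $\mathbf Z(\omega)$ and differs from $v$ by at most $\pi\eta$ in norm. By (11),

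$$
\frac1G\le\frac{(1+\delta)\pi}{4Nm}+O(m^{-2}),
$$

uniformly over all passive banks. Since $m/D\to1$, this proves (b). ∎

## VII. Conclusions and Open Problems

For Riesz generators with $t\phi_n(t)\in L^2$, the lower bound $N\pi/T$ of [1] is attained by one four-phase mixer. Under quasi-analytic decay it is attained by one binary mixer. Under any tail bound with a convergent logarithmic integral, a binary mixer needs exactly $\pi/T$ more in the worst case. For fixed $N$, support length $DT$ and Riesz ratio $e^{o(D)}$, the best passive bank of $N$ complex mixers with cutoff $\pi/T$ has worst-case noise gain $(4/\pi+o(1))ND$.

We have not characterized all individual generators in $L^2$ that admit a mixer. Theorem 1 also gives no bound on the number of chips. Finally, the obstruction in Theorem 2 uses the fact that the mixer has the same period as the space, which suggests the following question.

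**Problem 1.** Let the generators satisfy (3) but not necessarily (4). Is there always one binary mixer, with period an integer multiple of $T$, that gives stable recovery at the cutoff $N\pi/T$?
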